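# Locating Selection Bias from a Partial Ancestral Graph with a Bounded Number of Selection Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial ancestral graph (PAG) learned from a selected sample describes the selected units. We ask when it also supports conclusions about the whole population. We consider acyclic causal models with arbitrary latent confounders and at most $k$ childless selection variables, and we assume that the selected distribution is faithful. Every PAG has a *selection number* $\sigma$, the fewest selection variables that can produce it. If $k>\sigma$, no conditional or interventional distribution is guaranteed to be unaffected by selection. If $k=\sigma$, selection is confined to a *zone* determined by the PAG, and one m-separation test gives such a guarantee. The test is sound for every query. It is complete when no treatment lies on an undirected edge, and in particular for all conditional distributions. With a single selection variable, it applies as soon as the PAG has an undirected edge. We also characterize the causal structures behind the undirected edges: for $k=1$, there are fully undirected PAGs of unbounded size that determine the parents of all but eight variables. Deciding whether a conditional distribution is guaranteed to be unaffected is coNP-complete for $k=\sigma=1$. For fixed $k$, the test runs in polynomial time when the undirected part is diamond-free or has bounded treewidth.

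## 1. Introduction

Causal conclusions are usually drawn from one group of units and applied to another. Hospital records, voluntary surveys and admission data contain only the units that passed a selection step. When that step depends on the variables under study, even an infinite sample can misrepresent the population.

*Maximal ancestral graphs (MAGs)* represent causal systems with latent confounders and selection variables (Richardson & Spirtes, 2002). Under faithfulness, the FCI algorithm learns their Markov equivalence class, summarized by a *partial ancestral graph (PAG)* (Spirtes et al., 1995; Zhang, 2008). Wang et al. (2024) showed how to list the MAGs in this class when both kinds of latent variable are present, so that each candidate can be used in later causal analysis.

The list leaves two questions open. A MAG does not record where selection acts, so it does not say which quantities carry over to the population. An undirected edge says only that both its ends are ancestors of selection, so it does not say how they are causally related.

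The list also places no limit on the number of selection variables. The standard realization of a MAG uses one for every undirected edge. The literature on recovering from selection bias instead uses a single selection variable, but requires its position in the graph to be known (Bareinboim & Pearl, 2012; Bareinboim et al., 2014). We study the case in between: the graph is unknown, and the number of selection variables is bounded.

**Example 1.** Let the PAG consist of a chordless undirected cycle $a-b-c-d-a$ and the edges
$$a\to x,\qquad i\circ\!\!\to x,\qquad x\to y .$$
The effect of $x$ on $y$ under selection equals $P(y\mid x,S=1)$. With two selection variables, the population effect can differ from it, because one of them may depend on an unobserved cause of $y$. With one selection variable this is impossible. That variable is needed to produce the cycle, and it cannot also share a cause with $y$ without creating further edges. The population effect is then $P(y\mid x,S=1)$.

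If the edge $c-d$ is removed, selection leaves no trace in the PAG, and the guarantee is lost even with one selection variable. Evidence of selection in one place is what rules it out in another.

We develop this observation for arbitrary PAGs and make three contributions.

(1) We characterize the causal structures on the undirected part of a PAG that are possible with at most $k$ selection variables. This determines the selection number $\sigma$.

(2) We show that no query is guaranteed to be free of selection bias when $k>\sigma$. For $k=\sigma$ we give a sound criterion, which is complete when no treatment lies on an undirected edge.

(3) We prove hardness for $k=1$. For fixed $k$, we give polynomial algorithms when the undirected part is diamond-free or has bounded treewidth. In the diamond-free case with $k=\sigma$, we also find every vertex of that part whose nonempty parent set and lack of confounding within the part are identified.

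## 2. Preliminary

Lower-case letters denote vertices and capital letters denote sets or graphs. We write $G[A]$ for an induced subgraph and $G-X$ for $G$ with $X$ deleted. A *clique* is any set of pairwise adjacent vertices. A vertex is *simplicial* if its neighbors form a clique. The *family* of $v$ is $\{v\}\cup\mathrm{Pa}(v)$. MAGs, PAGs and m-separation are as in Zhang (2008). Throughout, $\mathcal P$ is a PAG on the observed variables $V$, and $N[v]$ consists of $v$ and its neighbors in $\mathcal P$.

A *model* is a causal Bayesian network on $V$, some latent variables, and a set $S$ of binary, childless selection variables. Variables have finitely many values and probability tables are positive. A unit is sampled when all selection variables equal one, written $S=1$.

The *diagram* of a model is its latent projection onto $V\cup S$. It is an acyclic graph with directed and bi-directed edges, and a pair of vertices may carry both. Projection onto a subset of $V$ always retains $S$. A diagram is *consistent* with $\mathcal P$ if its MAG belongs to the class of $\mathcal P$. We write $\mathcal G_k$ for the set of consistent diagrams with at most $k$ selection variables. If the true model has at most $k$ selection variables and $P(V\mid S=1)$ is faithful, its diagram belongs to $\mathcal G_k$.

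A set $A\subseteq V$ is *closed* in a diagram $G$ if it contains all parents of $A\cup S$. A *district* is a connected component under bi-directed edges. The *bag* of a district $D$ of $G[A\cup S]$ is $(D\cup \mathrm{Pa}(D))\cap A$. It is a *selection bag* if $D$ meets $S$. The undirected graph $G^A$ on $A$ joins two vertices when they share a bag.

Let $U$ be the set of vertices with no arrowhead in $\mathcal P$, and let $H$ be the skeleton of $\mathcal P[U]$. A *base* is a graph obtained from $\mathcal P$ as follows:

- make all edges inside $U$ undirected;
- turn every $\circ\!\!\to$ into $\to$;
- orient the remaining circle edges acyclically and without unshielded colliders.

Every base is a MAG in the class of $\mathcal P$ (Lemma 1).

## 3. The Proposed Method

### 3.1. An Overview of Our Method

We first determine the ways in which the undirected edges of $\mathcal P$ can arise (Sec. 3.2). When $k=\sigma$, each selection variable is needed for this purpose, which restricts its position. We then collect the vertices that selection can touch from these positions and test whether the query is separated from them (Sec. 3.3). Sec. 3.4 treats the computation.

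The main difficulty is that a selection variable can act far from the edges it produces. It may be a distant descendant of them, and it may share latent causes with vertices that are not its ancestors. The criterion has to account for these possibilities in every consistent diagram. The proofs are in Appendix B.

### 3.2. Explaining the Undirected Edges

**Definition 1 (Core and branches).** Delete simplicial vertices from $H$, one at a time, until none is left. The remaining set $C$ is the *core*. A *branch* is a connected component $F$ of $H-C$. Its *boundary* $\partial F$ is the set of its neighbors in $C$.

**Definition 2 (Explanations and sites).** An *explanation of size* $j$ consists of a DAG on $C$ and sets $K_1,\dots,K_j\subseteq C$ with the following property: two vertices of $C$ are adjacent in $H$ exactly when they lie in a common family or a common $K_i$. The *selection number* $\sigma$ is the least size of an explanation. A *site* is a set that occurs as some $K_i$ in an explanation of size $\sigma$.

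*Remark 1.* An explanation is a diagram without confounders, in which $K_i$ is the parent set of a selection variable $s_i$. One always exists, since the edges of $H[C]$ can serve as the sets $K_i$. Every site is a clique with at least two vertices, and every clique of $H[C]$ containing a site is a site. Also, $\sigma=0$ exactly when $C=\emptyset$, because a childless vertex in an explanation of size zero would be simplicial.

**Theorem 1.** For every PAG $\mathcal P$ and every $k\ge 0$:

(1) The core $C$ is the set of ends of the undirected edges of $\mathcal P$.

(2) A diagram $G_0$ with observed vertices $C$ is the projection of a member of $\mathcal G_k$ if and only if it has at most $k$ selection variables and $G_0^C=H[C]$.

(3) $\mathcal G_k$ is nonempty if and only if $k\ge\sigma$.

(4) For $u,v\in C$, the vertex $u$ is an ancestor of $v$ in some member of $\mathcal G_k$ if and only if this holds in some explanation of size at most $k$.

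Thus latent confounders never reduce the number of selection variables needed for the core. They also never make a new ancestral relation possible inside it.

### 3.3. A Criterion for the Absence of Selection Bias

A *query* is a distribution $P(Y\mid do(X),W)$, where $X,Y,W\subseteq V$ are disjoint and $Y\ne\emptyset$. The members of $X$ are the *treatments*. Taking $X=\emptyset$ gives an ordinary conditional distribution.

**Definition 3 (Certified query).** For $k\ge\sigma$, a query is *$k$-certified* if
$$P(Y\mid do(X),W)=P(Y\mid do(X),W,S=1)$$
in every model whose diagram belongs to $\mathcal G_k$.

**Definition 4 (Zone).** A branch is *active* if its boundary is a site. The *zone* is
$$Z=\{v\in V:\ N[v]\text{ contains a site or meets an active branch}\}.$$
Given a base $\mathcal M$, form $\mathcal M_t$ by adding a vertex $t$, with $t-z$ for $z\in Z\cap U$ and $t\to z$ for $z\in Z\setminus U$.

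**Theorem 2.** Let $\mathcal P$ be any PAG, let $\mathcal M$ be any base, and consider a query $P(Y\mid do(X),W)$.

(1) If $k>\sigma$, the query is not $k$-certified.

(2) If $W$ m-separates $Y$ from $t$ in $\mathcal M_t-X$, the query is $\sigma$-certified.

(3) If $X\cap C=\emptyset$, the converse of (2) holds.

For one selection variable, Theorems 1 and 2 and Remark 1 give a dichotomy that can be read from the PAG.

**Corollary 1.** Suppose $\mathcal G_1\neq\emptyset$. If $\mathcal P$ has no undirected edge, no query is $1$-certified. Otherwise, a query with no treatment on an undirected edge is $1$-certified exactly when $W$ m-separates $Y$ from $t$ in $\mathcal M_t-X$.

In Example 1, the sites are the four edges of the cycle and $Z=\{a,b,c,d\}$. Deleting $x$ isolates $y$, so $P(y\mid do(x))$ is $1$-certified.

To see the role of branches, add a vertex $e$ adjacent to $c$ and $d$, and a long path starting at $e$, with no arrowheads. The new branch is active and lies entirely in the zone. Indeed, the edge $c-d$ may come from a collider $c\to e\leftarrow d$, with selection acting at the far end of the path.

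*Remark 2.* The algorithm of Chen & Mooij (2026) identifies effects under selection from a PAG. Whenever it succeeds on a $k$-certified query, its output is the population effect in every model with diagram in $\mathcal G_k$.

*Remark 3.* The number of selection variables is meaningful because of faithfulness. Several separate criteria can be merged into one indicator, but the merged diagram then generally fails to display some independences of the sample. Such criteria count separately here. The PAG can refute a bound $k<\sigma$, but it cannot confirm that $\sigma$ selection variables are all there are. Theorem 2(1) shows that no weaker bound certifies anything.

### 3.4. Computing the Zone

Once $Z$ is known, the criterion is a single m-separation test. Finding $Z$ is hard in general.

**Theorem 3.**

(1) Deciding whether $\mathcal G_1\ne\emptyset$ is NP-complete. Hence, unless P = NP, the MAGs of the members of $\mathcal G_1$ cannot be listed in time polynomial in the input and output.

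(2) For PAGs with $\sigma=1$, deciding whether $P(Y\mid W)$ is $1$-certified is coNP-complete. This holds even when a member of $\mathcal G_1$ is given.

*Remark 4.* When $k=\sigma$, a sound polynomial test is always available. Replace $Z$ by the set of all $v$ such that $N[v]$ contains both ends of an undirected edge or meets a branch with $|\partial F|\ge2$. This set contains $Z$, so separation from $t$ still certifies the query.

A graph is *diamond-free* if each edge lies in exactly one maximal clique. For such cores, the zone can be found by peeling.

---
**Algorithm 1** PEEL

**Require:** a set $\mathcal K$ of maximal cliques of $H[C]$, and optionally one *frozen* vertex

1. Let $\mathcal R$ be the set of maximal cliques of $H[C]$ that are not in $\mathcal K$.
2. While some unfrozen vertex lies in exactly one member of $\mathcal R$, let it delete that member.

**Ensure:** $\mathcal R$

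---

Call $\mathcal K$ a *solution* if PEEL returns $\emptyset$ with no frozen vertex. A vertex $w$ of a maximal clique $Q$ is *free for $Q$* if, for some solution of minimum size, PEEL with $w$ frozen leaves no clique other than $Q$ that contains $w$.

A vertex $v\in C$ is *settled* if, in the projections onto $C$ of all members of $\mathcal G_\sigma$, it has the same nonempty parent set and no bi-directed edge.

**Theorem 4.**

(1) If $H[C]$ is diamond-free, then $\sigma$ is the minimum size of a solution, and the sites are the members of the minimum solutions.

(2) If $H[C]$ is diamond-free, then $v$ is settled if and only if it lies in a maximal clique $Q$ that is not a site and for which no vertex of $Q\setminus\{v\}$ is free. Its parent set is then $Q\setminus\{v\}$.

(3) Fix $k$. If $H[C]$ is diamond-free or has bounded treewidth, one can decide in polynomial time whether $\sigma\le k$ and, if so, compute $\sigma$ and $Z$. In the diamond-free case one can then also compute the settled vertices.

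If $H[C]$ has no triangles, the solutions are the edge sets whose removal leaves a forest. Then $\sigma$ is the cycle rank of $H[C]$, and the sites are the edges that lie on cycles.

A bound on the number of selection variables can reveal almost the entire causal graph.

**Corollary 2.** For every $m\ge3$ there is a PAG on $4m$ vertices, with only undirected edges and with $\sigma=1$, in which at least $4m-8$ vertices are settled. Without a bound on the number of selection variables, the same PAG determines neither the presence nor the absence of any ancestral relation between distinct observed vertices.

This is compatible with the completeness of FCI (Zhang, 2008). That theorem concerns the marks of MAGs, and here every consistent diagram has the same MAG.

## 4. Related Works

Wang et al. (2024) list MAGs with latent confounders and selection variables, and Wang et al. (2025) give a MAG listing method with polynomial delay. Completing a PAG with background knowledge has recently been shown to be NP-hard (arXiv:2612.24476). Our additional knowledge is a single number, and our conclusions include ones that MAG marks cannot express.

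For a known diagram, Bareinboim et al. (2014) characterized the recoverable conditional distributions by separation from the selection variable. Correa et al. (2019) studied causal effects, and Evans & Didelez (2015) used constraints beyond conditional independence. Carey et al. (2025) determined which selection structures can be distinguished by experiments. The closest work with an unknown diagram is Chen & Mooij (2026), whose complete identification algorithm targets effects conditional on selection. To our knowledge, Theorem 2 is the first criterion for passing from such effects to the population using only a PAG and a bound on the number of selection variables.

Other work learns about selection from functional assumptions (Zhang et al., 2016), sequential structure (Zheng et al., 2024), or interventions (Dai et al., 2025).

Several of our tools come from earlier work. The vertex $t$ plays the role of a difference node in transportability (Pearl & Bareinboim, 2011). An explanation presents the core as a moral graph with additional cliques. Verma & Pearl (1993) proved that recognizing moral graphs is NP-complete, and Li et al. (2019) studied that problem through vertex elimination. Theorem 3(1) is a variant of the Verma–Pearl result, and we give a direct reduction because it also yields part (2). PEEL is the erasure-decoding procedure associated with stopping sets (Di et al., 2002).

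## 5. Conclusion

A PAG together with a bound on the number of selection variables can certify a population quantity only when the bound equals the selection number. In that case the zone determines exactly which queries are certified, provided that no treatment lies on an undirected edge. The same bound can identify causal relations behind undirected edges.

For treatments in the core we have proved soundness only. We have also not addressed finite samples, or the recovery of a biased query by a correction formula.

## A. Known Results

**Fact 1** (Verma & Pearl, 1990; Richardson & Spirtes, 2002). Latent projection preserves ancestry and m-separation among the retained vertices. The MAG of a diagram encodes its m-separations given $S$. On an edge between $u$ and $v$, that MAG has a tail at $u$ exactly when $u$ is an ancestor of $\{v\}\cup S$. Every MAG arises from the diagram in which each undirected edge is replaced by a common selection child. An ancestral graph is maximal exactly when no two non-adjacent vertices are joined by an *inducing path*, that is, a path whose interior vertices are all colliders and ancestors of an end.

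**Fact 2** (Richardson, 2003). Let $Y,Y',W$ be disjoint vertex sets of a diagram. Restrict the diagram to their ancestors, and join two vertices when they lie in $D\cup\mathrm{Pa}(D)$ for a common district $D$. Then $W$ m-separates $Y$ from $Y'$ exactly when it separates them in this *augmented graph*.

We use two special cases. Let $A$ be the smallest closed set containing the observed sets involved.

- (a) $W\cup S$ m-separates $Y$ from $Y'$ exactly when $W$ separates them in $G^A$.
- (b) $W$ m-separates $Y$ from $S$ exactly when $W$ meets every path in $G^A$ from $Y$ to a selection bag. Paths with one vertex are included.

Bags grow with $A$, so the conditions on $G^A$ remain sufficient for any larger closed set. By (a), two vertices of a closed set $A$ are adjacent in $G^A$ exactly when they are m-connected given $S$ and the rest of $A$.

**Fact 3** (Zhang, 2008). If a PAG contains $u\ast\!\!\to v$ and an edge between $v$ and $w$ with a circle at $v$, then it contains $u\ast\!\!\to w$. Its circle component is chordal. A member of its class is obtained by turning $\circ\!\!\to$ and $-\!\circ$ into $\to$ and orienting the circle component acyclically without unshielded colliders.

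**Fact 4.** Two MAGs with the same skeleton, the same unshielded colliders and the same bi-directed edges are Markov equivalent.

This follows from the criterion of Spirtes & Richardson (1996), which asks for the same skeleton, the same unshielded colliders, and the same collider status on common discriminating paths. On a discriminating path $\langle\dots,q,b,y\rangle$ we have $q\to y$ and an arrowhead at $q$. By ancestrality, $b$ is a collider exactly when $q\leftrightarrow b\leftrightarrow y$.

**Fact 5** (Meek, 1995). For a DAG with binary variables, almost every choice of probability tables gives a faithful distribution.

## B. Proofs

### B.1. Proof of Theorem 1

We regard a base $\mathcal M$ as a diagram by giving each undirected edge, and each vertex of $U$, its own selection child. The latter children change no m-separation, because vertices of $U$ are never colliders. The closed sets of $\mathcal M$ are then the sets that contain $U$ and are closed under taking parents. The graph $\mathcal M^A$ is the union of $H$ and the cliques on the bags of the districts inside $A\setminus U$. We call these districts and their bags *outer*. The same description applies to $\mathcal M-X$.

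**Lemma 1.** Bases exist and belong to the class of $\mathcal P$. For every consistent diagram $G$ there is a base $\mathcal M$ such that:

- every directed edge of $G$ into $U\cup S$ starts in $U$;
- every other directed edge of $G$ belongs to $\mathcal M$.

Every set $A$ closed in this base is closed in $G$, and $G^A=\mathcal M^A$. In particular, $G^U=H$.

*Proof.* Let $w\notin U$. No member of the class has an undirected edge at $w$, so a tail at $w$ in $\mathcal P$ forces an arrowhead at the other end. By Fact 3, a circle at $w$ implies that the other end lies outside $U$. Thus every edge between $U$ and $w$ has an arrowhead at $w$. Every edge with both ends outside $U$ is a circle edge or has an arrowhead.

Bases exist by chordality. Compare a base with a MAG from Fact 3 that has the same orientation outside $U$. They differ only inside $U$, where that MAG has no bi-directed edge and no unshielded collider. The base is ancestral, and each of its inducing paths is inducing in that MAG. So the base is a MAG, and Fact 4 puts it in the class.

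Now let $G$ be consistent. The observed ancestors of $S$ lie in $U$ by Fact 1. If $u\to v$ in $G$ with $v\in V$, then $\mathcal P$ has an edge between $u$ and $v$ with no arrowhead at $u$. If $v\in U$, this gives $u\in U$. Otherwise the edge is $u\to v$, $u\circ\!\!\to v$ or a circle edge.

Orient the circle edges outside $U$ by a topological order of $G$. Suppose this gives $u\to v\leftarrow w$. The MAG of $G$ has both arrowheads at $v$. They are circles in $\mathcal P$, so $u$ and $w$ are adjacent. Their edge is a circle edge, since an arrowhead on it would contradict Fact 3. The orientation therefore defines a base with the two stated properties.

These properties show that closed sets of $\mathcal M$ are closed in $G$. The equality $G^A=\mathcal M^A$ follows from Fact 2(a). □

For $v\in U\setminus C$, let $\pi(v)$ be the set of its neighbors in $H$ that were still present when $v$ was deleted in Definition 1. It is a clique. Call the edges $u\to v$ with $u\in\pi(v)$ the *branch edges*. They form a DAG without unshielded colliders.

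**Lemma 2.** Each branch $F$ contains a vertex $e$ with $\pi(e)=\partial F$ from which every vertex of $F$ is reachable along branch edges. In particular, $\partial F$ is a clique.

*Proof.* Let $e$ be the last vertex of $F$ to be deleted. A shortest path in $F$ from $e$ to $v$ starts with an edge out of $e$ and has no collider, so it is directed. A core vertex in $\pi(v)$ is adjacent to the predecessor of $v$ on this path, and is therefore a parent of that predecessor. Repeating the argument puts it in $\pi(e)$. □

Let $G_0$ be a diagram with observed vertices $C$ and $G_0^C=H[C]$. Every vertex of $C$ is an ancestor of $S$ in $G_0$. Otherwise some vertex of $C$ would be childless, would lie in only one bag, and would be simplicial.

Given a base $\mathcal M$, the *extension* of $G_0$ adds the branch edges and all edges of $\mathcal M$ with an end outside $U$. When $G_0$ is an explanation, we also allow either or both of the following changes, in this order.

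- **Shift.** If $\mathrm{Pa}(s_1)=\partial F$ for a branch $F$, replace this parent set by a single vertex $f\in F$.
- **Link.** Add $s_1\leftrightarrow z$ for one $z\notin U$ with $\mathrm{Pa}(s_1)\subseteq\mathrm{Pa}_{\mathcal M}(z)$.

**Lemma 3.** Let $G$ be an extension, possibly shifted or linked.

(1) Let $X\cap C=\emptyset$, let $A_0$ be closed in $G-X$, and put $A=A_0\cup(U\setminus X)$. A chordless path in $(\mathcal M-X)^A$ lies in $A_0$ whenever its ends and its core vertices do.

(2) $G$ is consistent with $\mathcal P$.

*Proof.* (1) Suppose not. The vertices of the path outside $A_0$ belong to branches. Let $v$ be the one deleted first in Definition 1. It has no child in $A_0$, so it lies in no outer bag. Its two neighbors on the path are therefore neighbors in $H$. Neither is a child of $v$, since such a child would lie outside $A_0$ and would have been deleted earlier. So both belong to the clique $\pi(v)$, which gives a chord.

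(2) Let $A_0$ be the smallest closed set of $G$ containing $Y\cup Y'\cup W$. Then $A=A_0\cup U$ is the smallest such closed set of $\mathcal M$. We have $C\subseteq A_0$. After a shift this follows from Lemma 2, which also gives $e\in A_0$, and the family of $e$ covers the former parent set of $s_1$. A link enlarges no outer bag. Hence $G^{A_0}$ is the subgraph of $\mathcal M^A$ induced by $A_0$. By (1) with $X=\emptyset$, the set $W$ separates $Y$ from $Y'$ in one of these graphs exactly when it does in the other. Apply Fact 2(a). □

**Lemma 4.** Let $G_0^C=H[C]$ and fix a topological order of $G_0$. Give each $v\in C$ as parents all earlier vertices in the bag of its district. This DAG, together with the selection bags, is an explanation. It contains every directed edge of $G_0[C]$.

*Proof.* Each new family lies in a bag. If a district avoids $S$, the last vertex of its bag belongs to the district, and the new family of that vertex is the whole bag. So the same pairs are covered. Each original parent of $v$ is an earlier vertex of its bag. □

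**Proof of Theorem 1.** (1) Let $G$ be consistent, and suppose some core vertex is not an ancestor of $S$. Let $c$ be the last such vertex in a topological order. Let $A\subseteq U$ be the smallest closed set containing $C$. Then $c$ has no child in $A\cup S$, so it lies in only one bag and is simplicial in $G^A$.

Vertices adjacent in $\mathcal P$ cannot be m-separated, so $H[A]\subseteq G^A\subseteq G^U=H$. Thus $c$ is simplicial in $H[C]$, a contradiction.

All edges inside $C$ are therefore undirected in every member of the class. Each core vertex lies on such an edge, since it is not simplicial. Conversely, in the unmodified extension of an explanation, no observed vertex outside $C$ is an ancestor of $S$.

(2) Let $G_0$ be the projection of a consistent diagram. By Facts 1 and 2, vertices $u,v\in C$ are non-adjacent in $G_0^C$ exactly when $C\setminus\{u,v\}$ separates them in $\mathcal M^U=H$. Branch boundaries are cliques, so this holds exactly when $u$ and $v$ are non-adjacent in $H$. Conversely, if $G_0^C=H[C]$, its extension is consistent by Lemma 3 and projects to $G_0$.

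Parts (3) and (4) follow from (2) and Lemma 4, since projection preserves ancestry. □

### B.2. Proof of Theorem 2

**Lemma 5.** A query is $k$-certified if and only if $W$ m-separates $Y$ from $S$ in $G-X$ for every $G\in\mathcal G_k$. This remains true if Definition 3 is restricted to models whose selected distribution is faithful.

*Proof.* The distribution under $do(X)$ is Markov to $G-X$, which proves sufficiency.

Suppose separation fails in $G-X$. Replace each bi-directed edge of $G$ by a binary latent parent. By Fact 5, there are positive tables for this DAG with $X$ deleted such that conditioning on some value of $S$ changes $P(Y\mid W)$. Relabel values so that this value is $1$, and extend the model to $G$ with tables that ignore $X$. The equality in Definition 3 then fails, and it still fails after a small perturbation.

Each conditional dependence that faithfulness requires given $S=1$ holds outside the zero set of a polynomial in the tables. By Fact 5 and the same relabeling, this polynomial can be chosen nonzero. So almost every perturbation has a faithful selected distribution. □

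**Lemma 6.** Whether $W$ m-separates $Y$ from $t$ in $\mathcal M_t-X$ does not depend on the base.

*Proof.* For $z\notin U$, membership in $Z$ depends only on the neighbors of $z$ in $U$, and it is preserved when this set grows.

The graph $\mathcal M_t$ is ancestral. To prove maximality, it suffices to consider an inducing path from $t$ to a non-adjacent vertex $v$. It starts with $t\to z$, where $z$ is an ancestor of $v$, so $v\notin U$. Replacing $t$ by any parent of $z$ in $U$ gives an inducing path of $\mathcal M$. All these parents are therefore adjacent to $v$. This gives $v\in Z$, a contradiction. So $\mathcal M_t$ and its induced subgraphs are MAGs.

Different bases have the same skeleton, bi-directed edges and unshielded colliders. They differ only on circle edges outside $U$. By Fact 3, the ends of such an edge have the same neighbors in $U$, so both or neither belong to $Z$. The unshielded colliders involving $t$ are therefore also the same. All three features remain equal after $X$ is deleted, and Fact 4 applies. □

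The next lemma is where the assumption $k=\sigma$ enters.

**Lemma 7.** Let $G\in\mathcal G_\sigma$, let $s\in S$, and let $B$ be the bag of the district of $s$ in $G[U\cup S]$. Every vertex $v$ with $B\subseteq N[v]$ belongs to $Z$. In particular, $B\subseteq Z$.

*Proof.* Let $K$ be the bag of the district of $s$ in the projection of $G$ onto $C$. By Theorem 1(2) and Lemma 4, $K$ occurs in an explanation of size at most $\sigma$. So $K$ is a site.

Each $c\in K$ is m-connected to $s$ given $(C\cup S)\setminus\{c,s\}$ in the projection, and hence in $G$. By Fact 2, the augmented graph of $G[U\cup S]$ has a path from $c$ to $s$ with no interior vertex in $C\cup S$. Removing $s$ leaves a path in $G^U=H$ from $c$ to $B$ whose only core vertex is $c$. Thus $c\in B$, or $c\in\partial F$ for a branch $F$ that meets $B$.

The set $B$ is a clique of $H$, so it meets at most one branch. If it meets none, then $K\subseteq B\subseteq N[v]$. If it meets $F$, then $B\cap C\subseteq\partial F$, and so $K\subseteq\partial F$. In that case $F$ is active and $N[v]$ meets $F$. Both cases give $v\in Z$. □

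For a base $\mathcal M$, let $A$ be the smallest closed set of $\mathcal M-X$ containing $Y\cup W$. Let $Z_A$ be the union of $(Z\cap U)\setminus X$ and the bags of the outer districts of $A$ that meet $Z$. Apply Fact 2(a) to $\mathcal M_t-X$, treating $t$ as a further vertex of $U$. The neighbors of $t$ in the resulting undirected graph are exactly $Z_A$. The separation in Theorem 2 is therefore equivalent to
$$W\text{ meets every path from }Y\text{ to }Z_A\text{ in }(\mathcal M-X)^A.\tag{$*$}$$

**Lemma 8.** Let $G\in\mathcal G_\sigma$, and let $\mathcal M$ be its base from Lemma 1. Then $A$ is closed in $G-X$. Every bag of $G[A\cup S]$ is a clique of $(\mathcal M-X)^A$, and every selection bag is contained in $Z_A$.

*Proof.* Closedness follows from Lemma 1.

For $w\in V\setminus U$, let $A_w$ consist of $U$ and the ancestors of $w$ in $\mathcal M$. Let $D_w$ be the district of $w$ in $G[A_w\cup S]$. In $\mathcal M[A_w]$, the vertex $w$ has no child and no bi-directed edge. Its neighbors in $\mathcal M^{A_w}=G^{A_w}$ are therefore its parents in $\mathcal M$. Hence
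$$(D_w\cup\mathrm{Pa}_G(D_w))\cap V\subseteq\{w\}\cup\mathrm{Pa}_{\mathcal M}(w).\tag{1}$$

Say that $D_w$ and $D_{w'}$ *touch* if they intersect or are joined by a bi-directed edge of $G$. Suppose they touch.

- If $w\in A_{w'}$, their union is connected by bi-directed edges in $G[A_{w'}\cup S]$. So $D_w\subseteq D_{w'}$.
- If neither of $w,w'$ is an ancestor of the other in $\mathcal M$, they are adjacent in $G^{A_w\cup A_{w'}}=\mathcal M^{A_w\cup A_{w'}}$. Every closed set of $\mathcal M$ containing both vertices contains $A_w\cup A_{w'}$, so no set m-separates them. By maximality, $w\leftrightarrow w'$ in $\mathcal M$.

Now let $D$ be a district of $G[A\cup S]$. If $D\subseteq U\cup S$, it lies in a district of $G[U\cup S]$. Both claims then follow from $G^U=H$ and Lemma 7.

Otherwise, the sets $D_w$ with $w\in D\setminus(U\cup S)$ cover $D$. To see this, follow a bi-directed path in $D$ from any vertex to the first vertex outside $U\cup S$. Distinct vertices $w$ give distinct sets $D_w$, by acyclicity. Let $I$ index the inclusion-maximal sets in this cover.

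Since $D$ is connected, the touching relation connects $I$. By the two cases above, distinct members of $I$ whose sets touch are joined by a bi-directed edge of $\mathcal M$. So $I$ lies in a single outer district $D'$ of $A$. By (1), the bag of $D$ is contained in the bag of $D'$.

If $D$ contains $s\in S$, then $s\in D_w$ for some $w\in I$. The set $D_w$ contains the whole district of $s$ in $G[U\cup S]$. By (1) and Lemma 7, $w\in Z$. The bag of $D'$ is thus contained in $Z_A$. □

**Proof of Theorem 2.** (1) Take $G\in\mathcal G_\sigma$ and $y\in Y$. Add a selection variable $s'$ whose only edge is $s'\leftrightarrow y$. The closed sets and the graphs $G^A$ do not change, so the new diagram belongs to $\mathcal G_{\sigma+1}$. In it, $y$ cannot be separated from $S$. Apply Lemma 5.

(2) Let $G\in\mathcal G_\sigma$. By Lemma 6, condition $(*)$ holds for the base given by Lemma 1. By Lemma 8, a path in $(G-X)^A$ from $Y$ to a selection bag is a path in $(\mathcal M-X)^A$ from $Y$ to $Z_A$. It therefore meets $W$. Apply Fact 2(b) and Lemma 5.

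(3) Suppose $X\cap C=\emptyset$ and $(*)$ fails. Let $R$ be the set of vertices reachable from $Y$ in $(\mathcal M-X)^A-W$. If $R\cap Z\cap C\neq\emptyset$, choose $v$ in this set and put $z=v$. Otherwise choose any $v\in R\cap Z_A$. In that case either $v\in Z\cap U$, and we put $z=v$, or $v$ lies in the bag of an outer district containing some $z\in Z$.

We construct $G\in\mathcal G_\sigma$ by extending an explanation of size $\sigma$ as in Lemma 3.

- **Case A: $z\in C$.** By Definition 4 and Remark 1, $z$ belongs to a site. Use this site as $K_1$.
- **Case B: $z\notin U$ and $N[z]$ contains a site.** Use this site as $K_1$ and link $s_1$ to $z$.
- **Case C: otherwise.** Then $N[z]$ meets an active branch $F$. Indeed, if $z$ lies in a branch and $N[z]$ contains a site, that branch is active. Use $K_1=\partial F$. If $z\in U$, then $z\in F$, and we shift $s_1$ to $z$. If $z\notin U$, shift $s_1$ to a parent of $z$ in $F$ and link it to $z$.

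Let $A_0$ be the smallest closed set of $G-X$ containing $Y\cup W$. Then $A=A_0\cup(U\setminus X)$. In each case $v$ lies in a selection bag of $G[A_0\cup S]$.

We claim that $R\cap C\subseteq A_0$ and that every edge of $H[R\cap C]$ belongs to $(G-X)^{A_0}$. In Cases A and B this is immediate, because the explanation is intact in $G-X$.

In Case C we have $R\cap Z\cap C=\emptyset$, so $R\cap K_1=\emptyset$. Each $c\in R\cap C$ has a directed path in the explanation to some $K_i$, and this path avoids $X$. If $i\ne1$, then $c$ is an ancestor of $s_i$. If $i=1$, the path leaves $R$ and so passes through $W$. Either way, $c\in A_0$.

An edge of $H[R\cap C]$ lies in some $K_i$ with $i\neq1$, or in the family of a core vertex $h$. In the latter case $h\in R\cup W$, so $h\in A_0$. This proves the claim.

Take a shortest path from $Y$ to $v$ in $(\mathcal M-X)^A-W$. It lies in $A_0$ by the claim and Lemma 3(1). Each of its edges lies in an outer bag, is a branch edge, or belongs to $H[R\cap C]$. So it is a path in $(G-X)^{A_0}$ from $Y$ to a selection bag, and it avoids $W$. By Fact 2(b) and Lemma 5, the query is not $\sigma$-certified. □

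### B.3. Proof of Theorem 3

An explanation can be checked in polynomial time, so the problem in (1) is in NP. When $\sigma=1$, membership of a vertex in $Z$ is witnessed by an explanation. By Theorem 2, failure of certification is witnessed by such a vertex together with an m-connecting path from $t$ through it. So the problem in (2) is in coNP.

**Construction.** Let $\varphi$ be a 3-CNF formula with at least one clause. Introduce an *atom* for each literal and each clause, and two more atoms, *start* and *goal*. Consider the following rules:

- $\ell\Rightarrow c$, for each literal $\ell$ of a clause $c$;
- (all clauses) $\Rightarrow$ *goal*;
- *goal* $\Rightarrow\ell$, for each literal $\ell$;
- *goal* $\Rightarrow$ *start*, called the *return rule*.

Each atom $\alpha$ has a clique $Q_\alpha$. These cliques are disjoint, with no edges between them. A *wire* from $\alpha$ to a vertex $p$ is a five-cycle $r,y,p,y',r'$. Here $r,r'$ are new members of $Q_\alpha$, and $y,y'$ are new vertices of degree two. The graph is built as follows.

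- For each rule with conclusion $\alpha$, put a vertex, its *key*, in $Q_\alpha$. Add a wire to the key from each premise.
- For each Boolean variable, add a *switch* adjacent to every vertex in the cliques of its two literals.
- For each of these switch edges, add an *ear* adjacent to both its ends. Add a wire from *start* to the ear.

Call the graph $H_+$ if the return rule is included, and $H_-$ otherwise. Wires are chordless and edge-disjoint, and only the edge $rr'$ of a wire can lie in a triangle. Every vertex other than a switch lies on a wire, and a switch has non-adjacent neighbors. Neither graph has a simplicial vertex. By Theorem 1(1), each undirected graph is its own PAG and its own core.

**Lemma 9.** If $\varphi$ is satisfiable, both graphs have an explanation of size one with $K_1=Q_{start}$. For every $\varphi$, the graph $H_+$ has one with $K_1=Q_{goal}$.

*Proof.* We remove vertices one at a time and choose their parents among the remaining vertices. This ensures acyclicity. Each family will be a clique, and all edges at a vertex will be covered once it is removed.

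An atom is *open* when its clique is covered. To *dismantle* a wire from an open atom, remove $r$ with parent $y$, then $y$ with parent $p$, and do the same for $r'$ and $y'$.

Suppose $K_1=Q_{start}$ and fix a satisfying assignment. Dismantle the wires from *start*. Remove each ear with its two remaining neighbors as parents. This covers all edges at ears and switches. Remove each switch with the clique of its true literal as parents, which opens that literal.

Now repeat two operations. Dismantle any wire from an open atom. Remove any key whose incoming wires have all been dismantled. If the atom $\alpha$ of this key is already open, give it no parents. Otherwise all of $Q_\alpha$ is still present, and taking the rest of $Q_\alpha$ as parents opens $\alpha$. All clauses open, then *goal*, and then all literals. Every vertex is eventually removed.

Suppose instead that $K_1=Q_{goal}$ in $H_+$. Use the return rule to open *start*, and proceed as above with any assignment. Since *goal* is open, all literals and clauses open. □

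**Lemma 10.** The formula $\varphi$ is satisfiable if $H_-$ has an explanation of size one, or if $H_+$ has one with $K_1\subseteq Q_{start}$.

*Proof.* Fix a topological order of the explanation. For an atom $\alpha$ with outgoing wires, let $u$ be the last vertex on any of them, and let $\tau(\alpha)$ be its position.

The two neighbors of $u$ on such a wire are earlier and non-adjacent, so one of them, $u'$, is not a parent of $u$. Hence $uu'$ lies in $K_1$, or $u$ and $u'$ have a common child $w$. In the second case $uu'$ is the edge $rr'$ of the wire. Since $w$ comes after $\tau(\alpha)$, it is a key in $Q_\alpha$ or the switch of the literal $\alpha$. If it is a key, then $\tau(\beta)>\tau(\alpha)$ for every premise $\beta$ of its rule.

In $H_-$, the atom *start* has no key and no switch. So $K_1$ contains an edge of a wire from *start*. It then equals that edge or lies in $Q_{start}$. Under either hypothesis of the lemma, $K_1$ therefore contains no edge of a wire from another atom. The second case above applies to all other atoms.

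Applied to *goal*, it gives $\tau(c)>\tau(goal)$ for every clause $c$. Applied to $c$, it gives a literal $\ell$ of $c$ with $\tau(\ell)>\tau(c)$. For this $\ell$, the common child cannot be the key of *goal* $\Rightarrow\ell$. So the switch of $\ell$ has parents in $Q_\ell$.

The parents of a switch form a clique, so they cannot meet the cliques of both its literals. The literals chosen for the clauses are thus consistent, and they satisfy $\varphi$. □

**Proof of Theorem 3.** By Lemmas 9 and 10, $H_-$ has selection number one exactly when $\varphi$ is satisfiable. This proves NP-hardness. A listing algorithm polynomial in input and output would decide whether its output is empty in polynomial time: run it for the time allowed for an empty output. This proves (1).

For (2), add to $H_+$ a vertex $y^*$ adjacent to exactly $Q_{start}$. The resulting PAG has core $H_+$ and edges $q-\!\circ\, y^*$ for $q\in Q_{start}$. By Lemma 9 it has $\sigma=1$, and a member of $\mathcal G_1$ can be constructed in polynomial time.

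By Theorem 2, $P(y^*\mid Q_{start})$ is $1$-certified exactly when $y^*\notin Z$, that is, when $Q_{start}$ contains no site. By Lemmas 9 and 10, this holds exactly when $\varphi$ is unsatisfiable. □

### B.4. Proof of Theorem 4

Call a set of maximal cliques a *stopping set* if no unfrozen vertex lies in exactly one of its members. PEEL never deletes a member of a stopping set contained in its initial list, and its output is a stopping set. The output is therefore the largest such set, whatever the order of deletion.

(1) Given a solution $\mathcal K$, let the vertex that deletes a clique have that clique as its family. Give all other vertices no parents. A parent can delete a clique only after its child has done so, and hence the result is acyclic. Together with $\mathcal K$, it is an explanation.

Conversely, fix an explanation of size $j$ and a topological order. Say that a maximal clique $Q$ is *served* by its last vertex if that vertex has a parent in $Q$. The family of this vertex then lies in $Q$, because the graph is diamond-free. So no vertex serves two cliques. The served cliques can be peeled in decreasing order of their last vertices, and the unserved cliques form a solution $\mathcal K$.

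Let $Q$ be unserved, with last vertex $v$. A family covering an edge of $Q$ at $v$ would lie in $Q$ and would be the family of $v$. So all these edges are covered by sets $K_i\subseteq Q$. Distinct cliques need distinct sets $K_i$, which gives $|\mathcal K|\le j$.

If $j=\sigma$, equality holds. Each unserved clique then uses exactly one $K_i$, and each $K_i$ is used. That set covers all edges of $Q$ at $v$, so it equals $Q$.

(2) Suppose $Q$ satisfies the condition. Let $G_0$ be the projection of a member of $\mathcal G_\sigma$, and convert it into an explanation by Lemma 4. By the proof of (1), the selection bags are exactly the unserved cliques, and they form a minimum solution. Since $Q$ is not a site, it is served by some vertex $v'$.

Let $D$ be the district of $v'$ in $G_0$. Its bag contains an edge of $Q$, so it lies in $Q$. In particular, $D$ avoids $S$, and no $w\in D$ serves a clique other than $Q$.

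Freeze any $w\in D$ and peel in decreasing order. If $w\neq v'$, every clique is deleted. If $w=v'$, every other clique containing $w$ is deleted before the turn of $Q$. Thus each $w\in D$ is free for $Q$, and so $D=\{v\}$.

Each edge of $Q$ at $v$ lies in a bag contained in $Q$. This bag is not a selection bag, and $v$ is its last vertex. So it is the bag of $D$. The parents of $v$ are therefore $Q\setminus\{v\}$, and $v$ is settled.

Conversely, suppose $v$ is settled. The explanations obtained by peeling show that its family is a maximal clique $Q$. They also show that $Q$ is not a site, since a member of $\mathcal K$ is never a family in them.

Suppose $w\in Q\setminus\{v\}$ is free for $Q$, and run the corresponding peeling with $w$ frozen. If $Q$ remains, let $w$ delete it and finish the peeling. This gives an explanation of size $\sigma$ in which $Q$ is not the family of $v$, a contradiction.

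If $Q$ does not remain, no remaining clique contains $w$. The output is then a stopping set even without freezing, so it is empty. We obtain an explanation in which $w$ has no parents. Replacing $w\to v$ by $w\leftrightarrow v$ leaves $G_0^C$ unchanged. By Theorem 1(2), this again contradicts the assumption that $v$ is settled.

(3) A diamond-free core has at most as many maximal cliques as edges. Try all sets of at most $k$ of them, with each choice of frozen vertex or none, and apply (1) and (2).

For bounded treewidth, replace each edge of $H[C]$ by two opposite arcs. For fixed $j\le k$, the existence of an explanation of size $j$ is expressible in monadic second-order logic, by quantifying over an acyclic arc set and $j$ vertex sets. The same holds if $K_1$ is required to lie in a given set. These properties are decidable in polynomial time on graphs of bounded treewidth (Courcelle, 1990). Use the first to find $\sigma$. Use the second, with the sets $N[v]\cap C$ and $\partial F$, to find $Z$. □

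### B.5. Proof of Corollary 2

For $1\le i\le m$, take vertices $v_i,a_i,b_i,c_i$ and edges
$$v_i\to a_i\to b_i\to v_{i+1},\qquad v_i\to c_i\to v_{i+1},$$
where $v_{m+1}$ is the only selection variable. Every vertex is an ancestor of it, so the MAG is undirected. Its maximal cliques come in $m$ blocks,
$$\{v_i,a_i\},\quad\{a_i,b_i\},\quad\{v_i,c_i\},\quad\{b_i,c_i,v_{i+1}\},$$
with $v_{m+1}$ omitted from the last clique. This graph is diamond-free, and every vertex lies on a chordless four-cycle. So it is its own PAG and its own core, and $\sigma=1$.

The four cliques of block $m$ form a stopping set, so every site is among them. Let $2\le i\le m-1$. Each clique $Q$ of block $i$ is the family of one of $a_i,b_i,c_i,v_{i+1}$ in the DAG above. Let $w$ be a parent in this family.

With $w$ frozen, the cliques of block $i-1$ and the edges of the directed path from $v_i$ to $w$ form a stopping set. It contains no site, and it includes a clique other than $Q$ that contains $w$. Hence $w$ is not free for $Q$. By Theorem 4(2), the vertices $a_i,b_i,c_i,v_{i+1}$ are settled. There are $4(m-2)$ of them.

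Without a bound on the number of selection variables, use every edge of $H$ as a set $K_i$. The DAG of the explanation may then be empty, or it may be a directed path along $H$ from any vertex to any other. By Theorem 1(2), both choices are consistent with the PAG. □
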